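\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newcommand{\RB}{I_{\mathrm{RB}}}
\newcommand{\hRB}{\hat I_{\mathrm{RB}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\cY}{\mathcal{Y}}

\begin{document}
\title{Partial information decomposition:\\ how many sources determine redundancy?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Blackwell redundancy measures the information about a target $Y$ that is available from every source in a system. The ``redundancy bottleneck'' (RB) relaxes it by allowing some information to leak about which source was used. In a large system, only a few sources can be examined. We determine how much $k$ of them reveal about the whole: in the worst case, and to leading order, they leave $\log(|\cY|/k)$ bits of redundancy undetermined. The RB of $k$ random sources attains this accuracy, whatever the number and dimension of the sources, and no method does better. In particular, there are systems with a $b$-bit target in which every group of $2^{\alpha b}$ sources shares about $(1-\alpha)b$ bits exactly, while the full system has essentially the lowest RB curve possible. The upper bound uses a procedure that turns a bottleneck for a sample into one for the entire system. The lower bound combines polynomial secret sharing with a finite-field Kakeya argument.
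\end{abstract}

\section{Introduction}

Claims about redundancy are usually made about a whole system and tested on a small part of it. A neuroscientist records some cortical sites and asks what information about a stimulus is present throughout an area. A machine learning practitioner collects data at some hospitals and asks what diagnostic information is available at hospitals in general. Both assume that information shared by many observed sources will be shared, at least approximately, by the others.

The \emph{partial information decomposition} (PID) gives a language for such claims \cite{wb,review}. Within it, Kolchinsky defined \emph{Blackwell redundancy} as the largest amount of information in a channel that every source can simulate \cite{k22}. He then recast this measure as an information bottleneck problem \cite{tishby}, called the \emph{redundancy bottleneck} (RB) \cite{k24}. The key step was to make the identity of the source a random variable, and to limit how much is revealed about it. Blackwell redundancy has since been solved for Gaussian systems \cite{k26}. These results assume that all sources are known.

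Once the source is a random variable, it can be sampled. In this paper, we ask how many sources must be examined to learn the redundancy of the system. The set analogy behind the PID suggests that few are needed, since an intersection of subsets of a $b$-element set is always the intersection of at most $b$ of them.

We show that, for a $b$-bit target, the number needed is instead $2^{b+o(b)}$, and we find the error for smaller exponential sample sizes. To leading order, $k$ sources determine the RB up to an interval of width
\[
b-\log k .
\]
Thus each doubling of the sample removes one bit of possibly spurious redundancy.

The result has a positive and a negative side. On the positive side, the RB generalizes from a sample of sources with no assumptions on their number, their alphabets, or the encoders used. On the negative side, redundancy can be a property of exponentially high order. Every group of exponentially many sources may share 99\% of the target's bits, although the system shares almost nothing, even approximately.

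Section~\ref{sec:bg} reviews the definitions and earlier work. Section~\ref{sec:main} states the results and gives examples. Section~\ref{sec:con} describes the systems behind the lower bound, and Section~\ref{sec:disc} discusses limitations and open questions. The Appendix contains the proofs.

\section{Background}\label{sec:bg}

All alphabets are finite, and logarithms are base 2. A \emph{population} consists of a target distribution $p_Y$ on $\cY$, a finite family of source channels $p_{X_s|Y}$, and a distribution $\nu$ on the indices $s$. Both $p_Y$ and $\nu$ have full support.

\subsection{Blackwell Redundancy}

We write $Q\preceq_Y X_s$ if $p_{Q|Y}=\kappa_s\circ p_{X_s|Y}$ for some channel $\kappa_s$ \cite{blackwell}. The Blackwell redundancy of a nonempty set $\mathcal A$ of sources is
\[
I_\cap(\mathcal A):=\max_Q I(Q;Y)\quad\text{where}\quad Q\preceq_Y X_s\;\;\forall s\in\mathcal A .
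\]
We write $I_\cap$ when $\mathcal A$ is the whole population. The Blackwell order is not a lattice \cite{br}, so a group of sources may be able to simulate many incomparable maximal channels.

\subsection{Redundancy Bottleneck}

Draw $Y\sim p_Y$ and $S\sim\nu$ independently, and let $Z$ be the output of source $S$. A \emph{bottleneck} is a variable $Q$ that satisfies the Markov condition $Q-(S,Z)-Y$. It is specified by one encoder $\kappa_s(q|z)$ for each source. The RB is
\[
\RB(R):=\max_Q I(Q;Y|S)\quad\text{where}\quad I(Q;S|Y)\le R .
\]
We call the objective the \emph{prediction} and the constrained term the \emph{leakage}. By Theorems 1--3 of Ref.~\cite{k24}, the maximum is attained, $\RB(0)=I_\cap$, and $\RB$ is non-decreasing and concave. Hence, if $|\cY|\le2^b$, then
\begin{equation}
\RB(\alpha R)\ge\alpha\RB(R),\qquad \RB(R+x)\le\RB(R)+bx/R \label{eq:conc}
\end{equation}
for $R>0$, $0\le\alpha\le1$ and $x\ge0$. The independence of $S$ and $Y$ gives
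\begin{equation}
\begin{aligned}
I(Q;S|Y)&=I(Q,Y;S)=I(Q;S)+I(S;Y|Q),\\
I(Q;Y|S)&=I(Q,S;Y)=I(Q;Y)+I(S;Y|Q).
\end{aligned}\label{eq:chain}
\end{equation}

For later comparison, note that every population obeys
\begin{equation}
\RB(R)\ge\min\{R,\,I(Z;Y|S)\}.\label{eq:floor}
\end{equation}
To see this, let $Q$ list one outcome for each source, with entry $S$ equal to $Z$ and the other entries drawn independently from their marginals. The prediction is $I(Z;Y|S)$. Since $I(Q;S)=0$, Eq.~\eqref{eq:chain} shows that the leakage is no larger. Concavity then gives Eq.~\eqref{eq:floor}.

\subsection{Generalization Across Sources}

The closest earlier work counts the environments needed for domain generalization. In Gaussian models, invariant risk minimization can require a number linear in the dimension of the spurious features \cite{rosenfeld}, while iterative feature matching needs a logarithmic number \cite{chen}. There are also guarantees for linear invariant representations \cite{parulekar}, and a characterization by a shattering dimension of the hypothesis class \cite{dwork}. Those results concern one encoder or predictor, taken from a given class and used in all environments. In the RB, each source has its own unrestricted encoder. We know of no earlier bound on the number of sources needed for the RB or for Blackwell redundancy.

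Our question is also of Helly type: it asks when agreement within small groups implies approximate agreement overall. For convex sets in a Hilbert ball, the required group size does not depend on the dimension \cite{helly}. We will see that redundancy behaves differently.

\section{Redundancy of Sampled Sources}\label{sec:main}

Let $T=(S_1,\dots,S_k)$ be drawn independently from $\nu$. Let $\hRB(R)$ be the RB of these $k$ channels with equal weights, and let $\hat I_\cap=\hRB(0)$. The sampled channels are known exactly, so all error comes from the sources that were not examined.

\subsection{Main Result}

We consider three measures of this error:
\begin{align*}
\mathrm{Gap}&:=\sup\Big[\min_{1\le|\mathcal A|\le k}I_\cap(\mathcal A)-\RB(R)\Big],\\
\mathrm{Bias}&:=\sup\big[\E\hRB(R)-\RB(R)\big],\\
\mathrm{Risk}&:=\inf_{\tilde I}\,\sup\,\E\big|\tilde I-\RB(R)\big| .
\end{align*}
The suprema run over all populations with $|\cY|\le2^b$. The infimum runs over all randomized estimators that know $p_Y$ and $\nu$ and inspect at most $k$ source channels, which may be chosen adaptively.

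\begin{thm}\label{thm:main}
Fix $R>0$ and $0<\alpha\le1$, and let $k=\lceil2^{\alpha b}\rceil$. As the integer $b$ tends to infinity, each of $\mathrm{Gap}$, $\mathrm{Bias}$ and $2\,\mathrm{Risk}$ equals
\[
b-\log k+O\big(\sqrt{b\log b}\big).
\]
The estimator $\hRB(R)-(1-\alpha)b/2$ attains the risk up to this error term.
\end{thm}

In particular, the RB can be estimated to within $o(b)$ bits from $2^b$ sources, but not from $2^{\alpha b}$ sources for any $\alpha<1$. The theorem follows from Theorems~\ref{thm:curve} and~\ref{thm:lower} below.

\medskip\noindent\textbf{Example 1.} Let $Y$ consist of $b$ independent uniform bits, and let each source reveal a fixed subset of them. A channel that all sources can simulate depends only on the bits common to all the subsets. Therefore $I_\cap=I_\cap(\mathcal A)$ for some group with $|\mathcal A|\le b$. This is the behavior suggested by the set analogy.

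\medskip\noindent\textbf{Example 2.} Suppose that all sources copy $Y$, except possibly one source of negligible weight and unknown index that is independent of $Y$. Then $I_\cap$ is either $H(Y)$ or $0$, and a bounded number of inspections cannot tell which. The relaxation $R>0$ is therefore necessary in Theorem~\ref{thm:main}.

\subsection{From the Sample to the Population}

The optimal bottleneck of a sample may be useless for a new source. We therefore replace it by the following bottleneck, which any source can implement.
\begin{enumerate}
\item The source draws $k-1$ companions from $\nu$ and inserts itself at a random position, forming a sample $T$.
\item It applies the optimal encoder for that sample, obtaining $Q$.
\item It reports $a$ independent draws from the posterior $p_{Y|Q,T}$, and keeps $Q$ and $T$ hidden.
\end{enumerate}
The report has at most $ab$ bits. If $Q$ does not leak, the report's information about the sample is divided evenly among $k$ sources, so the new leakage is at most $ab/k$. Meanwhile, $a$ draws describe the posterior up to a loss of about $\log(|\cY|/a)$ bits. Taking $a$ of order $k/b$ explains the value in Theorem~\ref{thm:main}.

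A variant of the procedure draws outcomes of one companion source instead of outcomes of $Y$. Together they give a non-asymptotic bound.

\begin{thm}\label{thm:zero}
Let $M=\min\{|\cY|,\max_s|\mathcal X_s|\}$. For all integers $k\ge2$ and $a\ge1$,
\[
\E\hat I_\cap\le\RB\!\left(\frac1{k-1}\log\binom{M+a}{a+1}\right)+\log\frac{M+a}{a+1}.
\]
\end{thm}

For $0<\epsilon<1$, it follows that $O(1+M\log(2/\epsilon)/R)$ sources ensure $\E\hat I_\cap\le\RB(R)+\epsilon$. It is enough that either the target or the sources have small alphabets.

\medskip\noindent\textbf{Example 3.} For a target with ten classes, take $a=999$. Then $\E\hat I_\cap\le\RB(72/(k-1))+0.013$ bits, whatever the dimension of the sources.

\subsection{Samples With Leakage}

When the sample bottleneck leaks, a second effect appears. An outcome that identifies the source costs only $\log k$ bits in the sample, but it can cost much more in the population. The next result controls both effects. On passing from $2^{\alpha b}$ sources to the population, the leakage and the unexplained entropy of the target each grow by at most a factor of $1/\alpha$, up to lower-order terms.

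\begin{thm}\label{thm:curve}
Fix $R>0$ and $0<\alpha\le1$. If $|\cY|\le2^b$ and $k\ge2^{\alpha b}$, then, as $b\to\infty$,
\begin{equation}
H(Y)-\RB(R/\alpha)\le\frac1\alpha\big[H(Y)-\E\hRB(R)\big]+O\big(\sqrt{b\log b}\big).\label{eq:dil}
\end{equation}
Moreover,
\begin{equation}
-O(bk^{-1/4})\le\E\hRB(R)-\RB(R)\le(1-\alpha)H(Y)+O\big(\sqrt{b\log b}\big),\label{eq:two}
\end{equation}
and $\hRB(R)$ has standard deviation $O(bk^{-1/4})$. The constants depend only on $R$ and $\alpha$.
\end{thm}

\subsection{Locally Redundant Populations}

We now state the lower bound.

\begin{thm}\label{thm:lower}
Let $b$ be a sufficiently large integer, and let the integers $k\ge2$ and $\ell\ge1$ satisfy
\[
\log k+\Lambda\le b,\qquad\text{where}\quad\Lambda:=3\ell+20\,b\log b/\ell .
\]
There are a finite field $\K$ with $|\K|\ge k$, an integer $h$, and a population $\mathcal P_G$ for every function $G:\K\to\K^h$, with the following properties.
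\begin{enumerate}
\item[(i)] The target is uniform on $2^b$ outcomes, and $\nu$ is uniform on $\K$. The channel of source $s$ depends only on $(s,G(s))$, and its output has at most $2^\ell$ bits.
\item[(ii)] If each coordinate of $G$ is a polynomial of degree less than $k$, then $I_\cap\ge b-\log k-\Lambda$.
\item[(iii)] For all but a fraction $2^{-b}$ of the functions $G$, we have $\RB(R)\le R+6/b$ for every $R\ge0$.
\end{enumerate}
\end{thm}

On any $k$ points, any function agrees with a polynomial of degree less than $k$. Hence, by (i) and (ii), \emph{every} group of at most $k$ sources in \emph{every} $\mathcal P_G$ has Blackwell redundancy at least $b-\log k-\Lambda$. Yet a typical $\mathcal P_G$ has an RB curve within $6/b$ of the universal minimum \eqref{eq:floor}, by (iii) and the bound $\RB\le I(Z;Y|S)$.

The choice $\ell=\lceil\sqrt{b\log b}\rceil$ gives the error term in Theorem~\ref{thm:main}. The choice $\ell=\lceil c\log b\rceil$ gives $\Lambda\le20b/c+O(\log b)$. Thus the phenomenon already occurs for observations whose length is polynomial in $b$.

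\medskip\noindent\textbf{Example 4.} Fix $k$, let $b\to\infty$ with $\Lambda=o(b)$, and take a population satisfying (iii). Erase each source's output with probability $1-1/b$, which cannot raise the RB. Each source now carries at most one bit about $Y$, and every $k$ sources share $1-o(1)$ bits. Nevertheless, $\RB(R)\le R+o(1)$. The alphabet size in Theorem~\ref{thm:zero} therefore cannot be replaced by any function of $\max_sI(X_s;Y)$ that is bounded on $[0,1]$.

\section{Construction}\label{sec:con}

In the populations of Theorem~\ref{thm:lower}, each source owns a point in a space over a large field and observes a random curve through that point. The target is a random point on the curve, with some coordinates hashed. If the sources' points lie on the graph of a low-degree polynomial, each source can subtract that polynomial from its curve. This removes its identity and keeps much of its information. If the points are unrelated, curves through them cannot be concentrated on any small set of targets.

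The ingredients are known in other settings. Random polynomials and curves are used to hide a point in secret sharing and instance hiding \cite{shamir,bf}. The map $\eta$ below comes from Parvaresh--Vardy codes \cite{pv}. Our analysis adapts the polynomial method for expanders \cite{guv} and for Kakeya sets and mergers \cite{dvir,dw}, and the hash is an averaging sampler \cite{zuck}. A link between locally decodable codes and slow convergence of sample averages was developed in Ref.~\cite{outlaw}.

Let $\F$ be the field with $F=2^\ell$ elements, and let $d$ be the least odd integer with $d\ge F/b^{10}$. Set
\[
n=b^5,\quad h=3b,\quad m=\Big\lceil\frac{\log k}{\ell-10\log b}\Big\rceil,\quad\Delta=nmd,\quad B=2^{b-(m+2)\ell}.
\]
The hypothesis of the theorem implies $20\log b\le\ell\le b$. Using $1/(1-x)\le1+2x$ for $0\le x\le1/2$, and $d\le3F/b^{10}$, we obtain
\begin{equation}
F\ge b^{20},\qquad d^m\ge k,\qquad(m+2)\ell\le\log k+\Lambda\le b,\qquad h\Delta\le F/b^2.\label{eq:par}
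\end{equation}

Choose a monic irreducible polynomial $\omega\in\F[t]$ of degree $n$. Let $\xi$ be a root of $\omega$, and let $\K=\F(\xi)$, so $|\K|=F^n$. For $s\in\K$, put
\[
\eta(s)=(s,s^d,\dots,s^{d^{m-1}})\in\K^m .
\]
Fix also a hash function $\psi:\F^h\times\F\to\mathbb Z_B$, chosen in the Appendix.

To define source $s$ of $\mathcal P_G$, draw the following objects independently and uniformly:
\begin{itemize}
\item $\gamma_1\in\F[t]^m$ of degree at most $n$, subject to $\gamma_1(\xi)=\eta(s)$;
\item $\gamma_2\in\F[t]^h$ of degree at most $\Delta$, subject to $\gamma_2(\xi)=G(s)$;
\item $\tau,\theta\in\F$ and $\sigma\in\mathbb Z_B$.
\end{itemize}
Then set
\begin{equation}
X_s=(\gamma_1,\gamma_2,\sigma),\qquad Y=\big(\tau,\ \gamma_1(\tau),\ \theta,\ \psi(\gamma_2(\tau),\theta)+\sigma\big).\label{eq:def}
\end{equation}

There is a unique $\gamma^s\in\F[t]^m$ of degree less than $n$ with $\gamma^s(\xi)=\eta(s)$. We can therefore write
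\begin{equation}
\gamma_1=\gamma^s+\lambda\omega,\qquad\lambda\text{ uniform on }\F^m.\label{eq:pencil}
\end{equation}
Since $\omega$ has no root in $\F$, the vector $\gamma_1(\tau)$ is uniform given $\tau$. Hence $Y$ is uniform on $F^{m+2}B=2^b$ outcomes for every $s$, and Eq.~\eqref{eq:def} defines channels from a common target.

\section{Discussion}\label{sec:disc}

We have found, to leading order, how well the redundancy of a system can be inferred from a subset of its sources. For targets with few outcomes, redundancy measured on a sample carries over to the population, however complex the sources are. For targets with many bits, no method is reliable in general unless it examines exponentially many sources. This also limits the use of redundancy as a measure of information that is invariant across experimental conditions, an application suggested in Ref.~\cite{k24}.

Our results are worst-case statements with $R$ held fixed, and they leave several questions open. The first concerns the second-order term. For $\mathrm{Gap}$, Theorem~\ref{thm:zero} with $a$ of order $Rk/b$ gives the upper bound $b-\log k+O(\log b)$, whereas our construction loses $O(\sqrt{b\log b})$ bits.

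The second concerns the source alphabets. Theorem~\ref{thm:zero} needs a number of sources linear in $\max_s|\mathcal X_s|$. Our construction has source alphabets much larger than $k$, so it does not show that this dependence is optimal.

Finally, structured populations may need far fewer sources, as Example 1 indicates. Gaussian systems are a natural case to study, because their redundancy is an optimization over a single matrix \cite{k26}. The same question can be asked of union information and synergy.

\section*{Appendix}

We write $D$ for the Kullback--Leibler divergence and $h_2$ for the binary entropy. We use the Hoeffding, Chernoff and Efron--Stein inequalities in their standard forms \cite{blm}. We also use that the mutual information of two variables is at most the divergence of their joint law from any product distribution. Finally, if $T=(S_1,\dots,S_k)$ is i.i.d.\ and $J$ is a uniform index independent of $(T,\Omega)$, then
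\begin{equation}
I(\Omega;S_J)\le\frac1k\sum_iI(\Omega;S_i)\le\frac1kI(\Omega;T).\label{eq:share}
\end{equation}
Limiting the information that an output carries about a sample is a familiar way to obtain generalization \cite{rz,xr}.

\subsection*{Proof of Theorem~\ref{thm:main}}

\begin{proof}
We use Theorems~\ref{thm:curve} and~\ref{thm:lower}, which are proved below. Since $\min_{\mathcal A}I_\cap(\mathcal A)\le\hat I_\cap\le\hRB(R)$, we have $\mathrm{Gap}\le\mathrm{Bias}$. Theorem~\ref{thm:curve} gives the upper bound on $\mathrm{Bias}$. It also shows that $\hRB(R)-(1-\alpha)b/2$ has mean absolute error at most $(1-\alpha)b/2+O(\sqrt{b\log b})$.

A population with one source shows that $\mathrm{Gap}\ge0$, which settles the case $\alpha=1$. For $\alpha<1$, apply Theorem~\ref{thm:lower} with $\ell=\lceil\sqrt{b\log b}\rceil$. The interpolation argument after that theorem gives
\[
\mathrm{Gap}\ge b-\log k-\Lambda-R-6/b .
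\]

For the risk, draw $G$ either as a uniform function or as a uniform vector of polynomials of degree less than $k$. In both cases, the values at any $k$ distinct points are independent and uniform. An estimator that makes at most $k$ adaptive inspections therefore has the same distribution in both cases. We may assume that it takes values in $[0,b]$. The mean of $\RB(R)$ is at most $R+6/b+b2^{-b}$ in the first case, and at least $b-\log k-\Lambda$ in the second. The two mean absolute errors sum to at least the difference of these numbers, which gives the lower bound on $2\,\mathrm{Risk}$.
\end{proof}

\subsection*{Proof of Theorem~\ref{thm:zero}}

\begin{proof}
For each sample $T$, fix encoders $\kappa_1^T,\dots,\kappa_k^T$ that all produce the same optimal channel for $\hat I_\cap$. Draw $T$, $Y$ and $J$ independently, with $J$ uniform on $\{1,\dots,k-1\}$. Let $S=S_J$, let $Z$ be the output of source $S$, and draw $Q\sim\kappa_J^T(\cdot|Z)$.

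The triple $(Y,S,Z)$ has the population distribution, and $(T,J,Q)$ can be generated from $(S,Z)$ without access to $Y$. Because the encoders produce the same channel, $J$ is independent of $(T,Y,Q)$.

If $M=|\cY|$, put $V_0=Y$. Otherwise, label the outcomes of each source by elements of $\{1,\dots,M\}$. Given $T$, the pair $(Y,Q)$ is distributed as if source $S_k$ had produced $Q$. We can thus draw a variable $V_0$ from $(T,Y,Q)$ so that
\[
p(y,v_0,q|T)=p_Y(y)\,p_{X_{S_k}|Y}(v_0|y)\,\kappa_k^T(q|v_0).
\]
In either case, let $W=(V_1,\dots,V_a)$ consist of fresh independent draws from $p_{V_0|T,Q}$. Then $V_0,\dots,V_a$ are i.i.d.\ given $(T,Q)$, the index $J$ is independent of $(T,Y,Q,V_0,W)$, and
\begin{equation}
Y-(V_0,S_k)-(T,Q,W).\label{eq:mk}
\end{equation}
We use $Q^*=(S_k,W)$ as a bottleneck for the population.

Apply Eq.~\eqref{eq:share} to $S_1,\dots,S_{k-1}$, and then use Eq.~\eqref{eq:mk}:
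\[
(k-1)\,I(Q^*,Y;S)\le I(W,Y;T|S_k)\le I(V_0,W;T,Q|S_k).
\]
The letter counts of $(V_0,W)$ are a sufficient statistic for $(T,Q)$, and they take at most $\binom{M+a}{a+1}$ values. This gives the stated leakage.

For the prediction, Eq.~\eqref{eq:mk} gives
\begin{align*}
\E\hat I_\cap=I(T,Q,W;Y)&=I(Q^*;Y)+I(T,Q;Y|Q^*)\\
&\le I(Q^*;Y|S)+I(T,Q;V_0|Q^*).
\end{align*}
We bound the last term by the classical calculation for Laplace's rule. Let $p=p_{V_0|T,Q}$, let $n_v$ count the occurrences of $v$ in $W$, and put $\hat p(v)=(n_v+1)/(M+a)$. The binomial distribution satisfies $\E[1/(n_v+1)\,|\,T,Q]\le1/((a+1)p(v))$. By Jensen's inequality,
\[
I(T,Q;V_0|Q^*)\le\E\log\frac{p(V_0)}{\hat p(V_0)}\le\log\E\frac{p(V_0)}{\hat p(V_0)}\le\log\frac{M+a}{a+1}.\qedhere
\]
\end{proof}

\subsection*{Proof of Theorem~\ref{thm:curve}}

We use Marton's inequality \cite{marton}: any distribution $P$ of a $k$-tuple can be coupled with $\nu^{\otimes k}$ so that the expected fraction of unequal coordinates is at most $\sqrt{(\ln2)D(P\|\nu^{\otimes k})/(2k)}$.

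\begin{proof}
Take $b$ large, and set
\[
r=\sqrt{b\log b},\qquad a=\lfloor2^{\alpha b-4r}\rfloor,\qquad K=2^{\alpha b-r}.
\]

\emph{Step 1: the bottleneck.} For each $T$, fix optimal encoders $\kappa_i^T$ for $\hRB(R)$. Draw $(T,Y,J,S,Z,Q)$ as in the previous proof, now with $J$ uniform on $\{1,\dots,k\}$. Let $W$ consist of $a$ fresh draws from $p_{Y|T,Q}$, so $I(W;T)\le ab$.

Apply Marton's inequality to the law of $T$ given each value of $W$. This produces a tuple $T'=(S_1',\dots,S_k')$, drawn from $(T,W)$ alone, that has law $\nu^{\otimes k}$ and is independent of $W$. By Jensen's inequality,
\begin{equation}
\frac1k\sum_i\PP(S_i\ne S_i')\le\sqrt{ab/k}\le\sqrt b\,2^{-2r}.\label{eq:marton}
\end{equation}

Define the likelihood ratios
\[
\rho=k\,p(J|T,Q,Y),\qquad\rho_0=k\,p(J|T,Q).
\]
They satisfy $\E\log\rho_0\le\E\log\rho=I(Q;J|Y,T)\le R$. Let $\PP_0$ be the law obtained by replacing $J$ with an independent uniform index. Given $(T,Q)$, the pair $(W,T')$ is independent of $(J,Y)$. Hence $\PP=\rho\,\PP_0$ on the variables $(T,Q,Y,W,T',J)$, and $\PP=\rho_0\PP_0$ when $Y$ is omitted.

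Divide the outcomes into three classes:
\[
C=\begin{cases}2&\text{if }\rho_0>2^r\text{ or }S_J\ne S_J',\\
1&\text{otherwise, if }\rho>K,\\
0&\text{otherwise.}\end{cases}
\]
Let $Q^*=W$ if $C\ne2$, and let $Q^*$ be an erasure symbol if $C=2$. The event $C=2$ is determined by $(T,J,Q,T')$. Thus $Q^*$ can be generated from $(S,Z)$, and it is a bottleneck for the population.

Write $\pi_c=\PP(C=c)$. Since $x\log(1/x)<1$, the negative part of $\log\rho_0$ has mean less than 1. Markov's inequality and Eq.~\eqref{eq:marton} give
\[
\pi_2\le\frac{R+1}r+2^r\,\PP_0(S_J\ne S_J')=O(1/r).
\]
In the same way, $\pi_1\le(R+1)/\log K=O(1/b)$. Therefore
\[
H(C)=O\big((\log b)/r\big)=O(r/b).
\]

The log-sum inequality gives $\E[\mathbf 1_{C=c}\log\rho]\ge\pi_c\log\pi_c$. Combining this with $\E\log\rho\le R$ and $\rho>K$ on class 1, we get
\begin{align}
\pi_1\log K&\le R+H(C),\label{eq:pi1}\\
\E[\mathbf 1_{C=0}\log\rho]-\pi_0\log\pi_0&\le R-\pi_1\log K+H(C).\label{eq:pi0}
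\end{align}

\emph{Step 2: leakage.} We start from
\[
I(Q^*,Y;S)\le H(C)+\sum_cL_c,\qquad L_c:=\pi_c\,I(Q^*,Y;S|C=c).
\]
On class 2, $Q^*$ is constant, so $L_2\le I(Y;S|C)\le H(C)$.

On class 1, we have $S=S_J'$ and $\rho_0\le2^r$. Hence
\[
\PP(W=w,S=s,C=1)\le2^r\,\PP_0(W=w,S_J'=s)=2^rp(w)\nu(s).
\]
It follows that $I(W;S|C=1)\le r-\log\pi_1$. The target adds at most $b$ bits, so $L_1\le\pi_1(b+r)+H(C)$.

For class 0, put $\Omega=(W,Y)$ and define
\[
\mu(o,s)=\PP(\Omega=o,S_J'=s,C=0),\qquad\mu_0(o,s)=\PP_0(\Omega=o,S_J'=s),\qquad g=\frac{\mu_0}{p_\Omega\otimes\nu}.
\]
The log-sum inequality gives $\sum\mu\log(\mu/\mu_0)\le\E[\mathbf 1_{C=0}\log\rho]$. With Eq.~\eqref{eq:pi0}, this yields
\[
L_0\le\sum\mu\log\frac{\mu}{\pi_0\,(p_\Omega\otimes\nu)}\le R-\pi_1\log K+H(C)+\sum\mu\log g .
\]

To bound the last sum, note that $\mu\le K\mu_0$. Also, Eq.~\eqref{eq:share} and the independence of $W$ and $T'$ give
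\[
\sum\mu_0\log g\le\frac1kI(W,Y;T')=\frac1kI(Y;T'|W)\le\frac bk .
\]
For every real $x$,
\[
x\le1/b+3b\,(x-1+e^{-x}).
\]
Indeed, $x-1+e^{-x}$ is nonnegative, and it is at least $x^2/(2+x)$ for $x\ge0$. Put $x=\ln g$ on the support of $\mu_0$. Since $\sum\mu_0/g\le1$, we obtain
\[
\sum\mu\log g\le\frac{\log e}b+\frac{3b^2K}k=O(1/b).
\]

Adding the three classes and using Eq.~\eqref{eq:pi1},
\begin{equation}
I(Q^*;S|Y)\le R+\pi_1(b+r-\log K)+O(r/b)\le R/\alpha+O(r/b).\label{eq:leak}
\end{equation}

\emph{Step 3: prediction.} Condition on $(T,Q)$ and write $p=p_{Y|T,Q}$. Let $n_y$ count the occurrences of $y$ in $W$, and put
\[
\hat p(y)=\frac{n_y}{2a}+\frac1{2|\cY|},\qquad\Gamma=\frac b{\log(a/(8b))}=\frac1\alpha+O(r/b).
\]
Note that $\Gamma\ge1$ and that $-\log\hat p(y)\le b+1$ always.

If $p(y)\ge8b/a$, the Chernoff bound gives $n_y\ge ap(y)/2$ except with probability $e^{-b}$. Then $\E[-\log\hat p(y)]\le-\log p(y)+3$. If $p(y)<8b/a$, then $b+1\le-\Gamma\log p(y)+1$. Since $Y$ and $W$ are independent given $(T,Q)$, averaging gives
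\[
H(Y|W)\le\Gamma H(Y|T,Q)+3 .
\]

Eq.~\eqref{eq:chain}, applied to each sample, gives $H(Y|T,Q)\le H(Y)-\E\hRB(R)+R$. Moreover, $H(Y|Q^*)\le H(Y|W)+\pi_2b$, and $\pi_2b=O(r)$. Thus
\[
H(Y)-I(Q^*;Y|S)\le H(Y|Q^*)\le\frac1\alpha\big[H(Y)-\E\hRB(R)\big]+O(r).
\]
Together with Eq.~\eqref{eq:leak} and the second part of Eq.~\eqref{eq:conc}, this proves Eq.~\eqref{eq:dil}. The upper bound in Eq.~\eqref{eq:two} follows from $\RB(R)\ge\alpha\RB(R/\alpha)$.

\emph{Step 4: the lower bound and the variance.} Consider any encoders for a sample, and let $P_i$ be the law of $(Q,Y)$ at source $i$. Suppose that we silence a fraction $\varphi$ of the sources by making them output one new symbol. The prediction falls by at most $\varphi b$. Conditioning on whether the source is silent shows that the new leakage is at most
\begin{equation}
h_2(\varphi)+\frac1k\sum_{i\text{ not silent}}D(P_i\|\bar P)\label{eq:sil}
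\end{equation}
for any distribution $\bar P$. The channels of the silenced sources no longer matter.

If two samples differ in one position, take the optimal encoders of one sample and silence that position. By Eqs.~\eqref{eq:sil} and~\eqref{eq:conc}, the two values of $\hRB(R)$ differ by at most $b/k+b\,h_2(1/k)/R$. The Efron--Stein inequality bounds the standard deviation by $O(b\log k/\sqrt k)=O(bk^{-1/4})$.

Finally, use the optimal encoders of the population on the sample. Let $\bar P$ be the population law of $(Q,Y)$, and let $l(s)=D(p_{QY|S=s}\|\bar P)$, so $\E\,l(S)\le R$. Silence the sources with $l(s)>\sqrt k$. Then $\E\varphi\le R/\sqrt k$, and the expected prediction is at least $\RB(R)-bR/\sqrt k$.

The second term of Eq.~\eqref{eq:sil} has mean at most $R$ and variance at most $R/\sqrt k$. Since $h_2(\varphi)\le2\sqrt\varphi$, the excess of the leakage over $R$ has positive part of mean $O(k^{-1/4})$. Eq.~\eqref{eq:conc} now gives the lower bound in Eq.~\eqref{eq:two}.
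\end{proof}

\subsection*{Proof of Theorem~\ref{thm:lower}}

We use two facts about a finite field $\K$ of characteristic 2. By the Schwartz--Zippel lemma, a nonzero polynomial of total degree at most $h$ vanishes at a uniform point with probability at most $h/|\K|$. By Weil's bound \cite[Theorem 5.38]{ln}, if $\chi$ is a nontrivial additive character and $f$ is a univariate polynomial of odd degree, then $|\sum_{s\in\K}\chi(f(s))|\le(\deg f-1)\sqrt{|\K|}$.

\begin{proof}
\emph{Part (i).} Only the output length remains to be checked. By Eq.~\eqref{eq:par}, the pair $(\gamma_1,\gamma_2)$ has at most $4h\Delta\le4F/b^2$ coefficients. So $X_s$ has at most $4F/b+b\le F$ bits.

\medskip\emph{Part (ii).} Suppose that $G$ has degree less than $k\le d^m$. Write each exponent in base $d$, and write each coefficient as a polynomial in $\xi$ of degree less than $n$. This gives $g\in\F[t,u_1,\dots,u_m]^h$, of degree less than $n$ in $t$ and less than $d$ in each $u_i$, such that
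\[
g(\xi,\eta(s))=G(s)\qquad\forall s\in\K .
\]
Every source computes
\[
f(t)=\gamma_2(t)-g(t,\gamma_1(t)),\qquad Q=(f,\sigma).
\]
The subtracted polynomial has degree less than $\Delta$ and takes the value $G(s)$ at $\xi$. Given $\gamma_1$, the vector $f$ is therefore uniform among vectors of polynomials of degree at most $\Delta$ that vanish at $\xi$. This set does not depend on $s$ or $\gamma_1$.

Consequently, for every source, the variables $f$, $\sigma$, $\tau$, $\theta$ and $U=\gamma_1(\tau)$ are independent and uniform, and
\[
Y=\big(\tau,\ U,\ \theta,\ \psi(f(\tau)+g(\tau,U),\theta)+\sigma\big).
\]
The law of $(Q,Y)$ is thus the same for all sources, and $H(Y|Q)=(m+2)\ell$. By Eq.~\eqref{eq:par}, $I_\cap\ge b-\log k-\Lambda$.

\medskip\emph{Part (iii).} Put $\epsilon=b^{-2}$. The aim is to show that, for any set of targets, almost no source has even one output that makes this set noticeably more likely.

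\emph{Step 1: the hash.} For $\Psi\subseteq\F\times\mathbb Z_B$, call $v\in\F^h$ \emph{exceptional} if
\[
\frac1F\big|\{\theta:(\theta,\psi(v,\theta))\in\Psi\}\big|>\frac{|\Psi|}{FB}+\epsilon .
\]
For a uniformly random function $\psi$, these events are independent across $v$, and each has probability at most $e^{-2\epsilon^2F}$. Also $F^h\le2^{3b^2}\le e^{\epsilon^2F}$. The probability that some $\Psi$ has at least $Bb^4$ exceptional vectors is therefore at most
\[
2^{FB}\big(F^he^{-2\epsilon^2F}\big)^{Bb^4}\le(2/e)^{FB}<1 .
\]
Fix $\psi$ so that every $\Psi$ has fewer than $Bb^4$ exceptional vectors.

Now fix $\Phi\subseteq\cY$. Let $\Phi_{t,u}\subseteq\F\times\mathbb Z_B$ be its section at $(t,u)\in\F\times\F^m$, and let $\phi(t,u)$ be the density of that section. Let $\mathcal V_{t,u}$ be the set of vectors that are exceptional for at least one of the $B$ shifts of $\Phi_{t,u}$ in its last coordinate. Then $|\mathcal V_{t,u}|\le B^2b^4$, and every output $x=(\gamma_1,\gamma_2,\sigma)$ satisfies
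\begin{equation}
\PP(Y\in\Phi|X_s=x)\le\frac{|\Phi|}{2^b}+\epsilon+\Sigma_1+\Sigma_2,\label{eq:split}
\end{equation}
where
\[
\Sigma_1=\frac1F\sum_{t\in\F}\phi(t,\gamma_1(t))-\frac{|\Phi|}{2^b},\qquad
\Sigma_2=\frac1F\big|\{t:\gamma_2(t)\in\mathcal V_{t,\gamma_1(t)}\}\big| .
\]

Call a pair $(s,\zeta)\in\K\times\K^h$ \emph{bad for $\Phi$} if some $\gamma_1,\gamma_2$ of the allowed degrees, with $\gamma_1(\xi)=\eta(s)$ and $\gamma_2(\xi)=\zeta$, have $\Sigma_1>\epsilon$ or $\Sigma_2>\epsilon$. The next two steps show that bad pairs are rare.

\emph{Step 2: the term $\Sigma_1$.} Fix $\lambda$ in Eq.~\eqref{eq:pencil}, let $s$ be uniform on $\K$, and put $j=2b^3$. Any nonzero linear combination of the coordinates of $\eta(s)$ is a polynomial in $s$ of odd degree at most $F^m$. By Weil's bound, every nontrivial Fourier coefficient of the law of $\eta(s)$ has modulus at most $F^{m-n/2}$.

Take any $i\le j$ distinct points of $\F$. Consider the additive map $\K^m\to\F^{mi}$ that represents a vector by polynomials of degree less than $n$ and evaluates them at these points. It is onto, because $i\le n$. Hence the same Fourier bound holds for the values of $\gamma_1$ at these points. By Fourier inversion, their joint law differs from uniform by at most
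\[
F^{mj+m-n/2}\le F^{-j/2}
\]
in $\ell_1$ norm.

Write $\Sigma_1$ as the average over $t$ of $\phi(t,\gamma_1(t))-F^{-m}\sum_u\phi(t,u)$. If the values $\gamma_1(t)$ were independent and uniform, integrating Hoeffding's inequality would give
\[
\E\Sigma_1^j\le2\,(j/2)!\,(2F)^{-j/2}\le(j/F)^{j/2}.
\]
The power $\Sigma_1^j$ is an average of products, each bounded by 1 in absolute value and involving at most $j$ points. Its actual mean is therefore at most $(j/F)^{j/2}+F^{-j/2}$. Since $j$ is even and $j/\epsilon^2\le\sqrt F$, Markov's inequality gives
\begin{equation}
\PP(\Sigma_1>\epsilon)\le2\Big(\frac j{\epsilon^2F}\Big)^{j/2}\le2F^{-j/4}.\label{eq:s1}
\end{equation}

\emph{Step 3: the term $\Sigma_2$.} Fix $s$ and $\lambda$, and hence $\gamma_1$. The set
\[
\mathcal V=\{(t,v):v\in\mathcal V_{t,\gamma_1(t)}\}\subseteq\F^{h+1}
\]
has at most $FB^2b^4\le2^{2b}b^4<2^h$ elements. There are $\binom{2h+1}h\ge2^h$ monomials of total degree at most $h$ in $h+1$ variables. So some nonzero $P\in\F[t,v]$ of total degree at most $h$ vanishes on $\mathcal V$.

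Divide $P$ by the highest power of $\omega(t)$ that divides it. The quotient, which we again call $P$, still vanishes on $\mathcal V$, because $\omega$ has no root in $\F$. Since $\omega$ is the minimal polynomial of $\xi$, the polynomial $P(\xi,\cdot)\in\K[v]$ is now nonzero.

Suppose that some $\gamma_2$ with $\gamma_2(\xi)=\zeta$ has $\Sigma_2>\epsilon$. Then $P(t,\gamma_2(t))$ has more than $\epsilon F$ roots, while its degree is at most $h\Delta\le\epsilon F$. It is therefore the zero polynomial, and $P(\xi,\zeta)=0$. By the Schwartz--Zippel lemma, this can happen for at most a fraction $hF^{-n}$ of the vectors $\zeta$.

Combine this with Eq.~\eqref{eq:s1} and sum over the $F^m\le2^b$ values of $\lambda$. The fraction of pairs that are bad for $\Phi$ is at most
\[
2^b\big(2F^{-j/4}+hF^{-n}\big)\le2^{-b^3-1}.
\]

\emph{Step 4: a random function $G$.} Let $\mathcal B_\Phi$ be the set of sources $s$ for which $(s,G(s))$ is bad for $\Phi$. For uniform $G$, the events $s\in\mathcal B_\Phi$ are independent. By Hoeffding's inequality and a union bound,
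\begin{equation}
\nu(\mathcal B_\Phi)\le2^{-b^3}\qquad\text{for all }\Phi\subseteq\cY,\label{eq:good}
\end{equation}
except with probability at most $2^{2^b}\exp(-2F^n4^{-b^3-1})\le2^{-b}$. Fix any $G$ that satisfies Eq.~\eqref{eq:good}.

\emph{Step 5: arbitrary bottlenecks.} The claim is trivial for $R>b$. Let $Q$ be a bottleneck with leakage at most $R\le b$, so $I(Q;S)\le b$ by Eq.~\eqref{eq:chain}. For each outcome $q$, put
\[
\Phi_q=\{y:p(y|q)>2^{-b}\},\qquad\delta_q=\PP(Y\in\Phi_q|Q=q)-2^{-b}|\Phi_q| .
\]
Thus $\delta_q$ is the total variation distance of $p_{Y|Q=q}$ from the uniform distribution.

By the Markov condition, $p_{Y|Q=q}$ is a mixture of source posteriors. Eq.~\eqref{eq:split} therefore gives
\[
\delta_q\le3\epsilon+\PP(S\in\mathcal B_{\Phi_q}|Q=q)\le3\epsilon+\frac{D(p_{S|Q=q}\|\nu)+1}{b^3}.
\]
The second inequality uses Eq.~\eqref{eq:good} and data processing for the indicator of $\mathcal B_{\Phi_q}$. Averaging over $q$ gives $\E\delta_Q\le5/b^2$.

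Couple $p_{Y|Q=q}$ with the uniform distribution so that the two outcomes differ with probability $\delta_q$. Fano's inequality gives $b-H(Y|Q=q)\le b\delta_q+h_2(\delta_q)$. By concavity,
\[
I(Q;Y)\le5/b+h_2(5/b^2)\le6/b
\]
for large $b$. Finally, Eq.~\eqref{eq:chain} gives $I(Q;Y|S)\le I(Q;Y)+R\le R+6/b$.
\end{proof}

\end{document}
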